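\documentclass[pra,aps]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ein}{Ein}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Upper bound of quantum discord at fixed coherent information
and its asymptotic saturation by optimal cloners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum discord of a finite-dimensional bipartite state reaches the entropy
of the measured subsystem exactly when the coherent information does. We ask how
large the discord can be at every other value $s$ of the coherent information.
Let the measured subsystem have dimension $d$, and allow the other subsystem any
finite dimension. We prove that the supremum of the discord lies between
$\ln d-\phi(s)$ and $\ln d-\phi(s)+1/(2d)$ for all $|s|\le\ln d$. Here $\phi$
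is an explicit function, independent of $d$, built from the geometric
distribution. The lower estimate comes from optimal universal cloning machines.
The upper estimate follows from a new entropy inequality for complex Gaussian
matrices with arbitrary covariance. For $s>0$, the same estimates hold when the
distillable entanglement or the relative entropy of entanglement is fixed
instead. In the limit of large $d$, the least entanglement that brings the
discord within $\epsilon$ of $\ln d$ is therefore
$\ln[(2\ln2-1)/\epsilon]+O(\epsilon)$ nats.
\end{abstract}

\maketitle

\section{Introduction}

Quantum discord $D(A|B)$ is the part of the mutual information of a bipartite
state that no measurement on $B$ can retain~\cite{OZ,HV}. It never exceeds the
entropy $S(B)$ of the measured subsystem~\cite{Datta}. Xi, Lu, Wang and
Li~\cite{XLWL} identified the case of equality, using the Koashi-Winter
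relation~\cite{KW} and the structure of the states that saturate the Araki-Lieb
inequality~\cite{AL,ZW}. Their key lemma says that
\begin{equation}
D(A|B)=S(B)\quad\Longleftrightarrow\quad I_c=S(B)
\quad\Longleftrightarrow\quad E_F(A:B)=S(B),
\label{eq:XLWL}
\end{equation}
where $I_c=S(A)-S(AB)$ is the coherent information and $E_F$ is the
entanglement of formation. They also asked what can be learned when the discord
is merely close to its bound. The first equivalence in Eq.~(\ref{eq:XLWL}) is
the endpoint of a curve, the largest discord as a function of $I_c$, and this
curve is our subject.

Some parts of the picture are known. Further entropic bounds on the discord
appear in Refs.~\cite{RF,Liu}, and computable bounds for a measured qubit in
Refs.~\cite{Yu,Ma}. The region spanned by discord and entanglement has been
explored for two qubits~\cite{AJ,AZ}. In arbitrary dimension, the closest sharp
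result that we know is the subentropy bound of Jozsa, Robb and
Wootters~\cite{JRW}. It says that $D(A|B)\le S(B)-Q(\rho^B)$, with $Q$ the
subentropy, when $A$ is a classical label for pure states of $B$. Such states
have $I_c=0$. Approximately randomizing maps~\cite{HLSW} show that $B$ can be
strongly correlated with the environment although measurements on $B$ reveal
little about it. This effect was developed further in Refs.~\cite{HLW,HW}, and
related lower bounds for random isometries are given in Ref.~\cite{LSZ}. These
works do not give the optimal trade-off.

In this paper we determine the curve to within $1/(2d)$, where $d$ is the
dimension of $B$ and the finite dimension of $A$ is unrestricted. We first prove
that every finite-dimensional state satisfies
\begin{equation}
D(A|B)\le S(B)-\phi(I_c)+\kappa(\rho^B).
\end{equation}
The function $\phi$ is positive and is given in Eq.~(\ref{eq:phi}). The
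correction $\kappa(\rho^B)$ is at most the purity of $\rho^B$. We then show
that $\phi$ cannot be increased at any point, because the Choi states of the
optimal universal cloners~\cite{BH,GM,Werner}, and simple combinations of them,
come arbitrarily close to equality as $d$ grows. The proof uses the measurement
of Ref.~\cite{JRW}, Gaussian integration by parts as is customary for random
matrices~\cite{HT}, and Lieb's concavity theorem~\cite{Lieb}. Its new ingredient
is a maximum principle over local filters, which handles marginals with
arbitrary spectra.

Section~\ref{sec:review} fixes the notation. Section~\ref{sec:bound} proves the
bound, constructs the states that approach it, and draws the consequences for
entanglement and monogamy. We conclude in Sec.~\ref{sec:conclusion}.

\section{Review of quantum discord}
\label{sec:review}

All systems are finite dimensional and logarithms are natural. The classical
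correlation and the discord of $\rho^{AB}$ are
\begin{equation}
J(A|B)=\max\Big[S(A)-\sum_kp_kS(\rho^A_k)\Big],\qquad
D(A|B)=I(A:B)-J(A|B).
\end{equation}
The maximum runs over POVMs on $B$, and outcome $k$ has probability $p_k$ and
leaves $A$ in the state $\rho^A_k$. Rank-one POVMs suffice. By Carath\'eodory's
theorem, continuous outcome sets do not increase the maximum.

Let $|\Psi\rangle^{ABE}$ purify $\rho^{AB}$, so that $I_c=S(A)-S(E)$ and
$|I_c|\le S(B)$. A rank-one measurement on $B$ leaves $AE$ pure. This gives the
two relations of Ref.~\cite{XLWL} that we need,
\begin{equation}
J(A|B)-J(E|B)=I_c,\qquad D(A|B)=S(B)-J(E|B).
\label{eq:mono}
\end{equation}

Write $d=\dim\mathcal H_B$ and
$|\Psi\rangle=\sum_{ijk}(K_i)_{jk}|j\rangle^A|i\rangle^B|k\rangle^E$. The
matrices $K_1,\dots,K_d$ map $\mathcal H_E$ to $\mathcal H_A$. For any such
tuple, normalized or not, we put
\begin{equation}
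\alpha=\sum_iK_iK_i^\dagger,\quad \beta=\sum_iK_i^\dagger K_i,\quad
\Phi(Z)=\sum_iK_iZK_i^\dagger,\quad X=\sum_i\xi_iK_i,
\end{equation}
where the $\xi_i$ are independent standard complex Gaussian variables. For a
normalized state, $\alpha=\rho^A$ and $\beta$ is the transpose of $\rho^E$.

The operators $|\bar\xi\rangle\langle\bar\xi|$, with
$|\bar\xi\rangle=\sum_i\bar\xi_i|i\rangle$, form a POVM with respect to the
Gaussian measure. Outcome $\xi$ has density
$T=\Tr X^\dagger X=\langle\bar\xi|\rho^B|\bar\xi\rangle$ and leaves $E$ in the
transpose of $X^\dagger X/T$. Therefore
\begin{equation}
J(E|B)\ge S(E)+\Ex\Tr X^\dagger X\ln X^\dagger X-\kappa(\rho^B),\qquad
\kappa(\rho^B):=\Ex\,T\ln T .
\label{eq:meas}
\end{equation}

Let $H_d=\sum_{k=1}^d1/k$ and let $\gamma$ be Euler's constant. Separating the
length of $\xi$ from its direction gives $\kappa(\rho^B)=H_d-\gamma-\bar H$,
where $\bar H$ is the mean Shannon entropy of a measurement of $\rho^B$ in a
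Haar-random basis. The subentropy is $Q(\rho^B)=\bar H-H_d+1$~\cite{JRW,DDJB},
and $\bar H\ge S(B)$. Hence
\begin{equation}
\kappa(\rho^B)=1-\gamma-Q(\rho^B),\qquad
S(B)+\kappa(\rho^B)\le H_d-\gamma<\ln d+\frac1{2d}.
\label{eq:kappa}
\end{equation}
Jensen's inequality also gives
$0\le\kappa(\rho^B)\le\ln\Ex T^2=\ln[1+\Tr(\rho^B)^2]$.

\section{The upper bound of quantum discord at fixed coherent information}
\label{sec:bound}

\subsection{A trade-off between quantum discord and coherent information}

For $s>0$, let $N$ be the geometric random variable with
$\Pr(N=k)=(1-e^{-s})e^{-ks}$, $k\ge0$. Its mean $m$ satisfies $s=\ln(1+1/m)$.
Define
\begin{equation}
\phi(s)=\Ex\Big[\frac{N+1}{m+1}\ln\frac{N+1}{m+1}\Big]
=\ln(1-e^{-s})+4\sinh^2\frac s2\;\sum_{k\ge2}e^{-ks}\,k\ln k ,
\label{eq:phi}
\end{equation}
and extend it by $\phi(-s)=\phi(s)+s$ and $\phi(0)=1-\gamma$. The function is
positive by Jensen's inequality. It is continuous at $0$, because $(N+1)/(m+1)$
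tends to a standard exponential variable with bounded second moment as $s\to0$.
For large $s$,
\begin{equation}
\phi(s)=(2\ln2-1)e^{-s}+O(e^{-2s}).
\label{eq:tail}
\end{equation}

\begin{theorem}\label{thm:bound}
Every finite-dimensional state $\rho^{AB}$ satisfies
\begin{equation}
D(A|B)\le S(B)-\phi(I_c)+\kappa(\rho^B).
\label{eq:main}
\end{equation}
\end{theorem}

The proof rests on three lemmas. Fix $m>0$, and for $t\ge0$ define
\begin{gather}
u(t)=\frac1{1+m-me^{-t}},\qquad v(t)=e^{-t}u(t),\\
\ell(t)=\int_0^1(1-\lambda)e^{-\lambda t}d\lambda,\qquad
\bar\ell(t)=\int_0^1\lambda e^{(1-\lambda)t}d\lambda,\\
F(t)=m\int_t^\infty\ell uv,\qquad G(t)=(m+1)\int_t^\infty\bar\ell uv,\qquad
R=\sqrt{\ell G}.
\end{gather}
Here $u(t)=\Ex e^{-tN}$ and $v(t)=\Ex e^{-t(N+1)}$. The integrals converge
because $\bar\ell v\le t^{-2}$. The positive functions $u,\ell,F,G,R$ decrease,
and $\bar\ell$ increases. Differentiation gives $u'=-muv$, $v'=-(m+1)uv$ and
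$\ell'u+\bar\ell'v=0$. Thus $F+G$ and $\ell u+\bar\ell v$ have the same
derivative, and both vanish at infinity. It follows that
\begin{equation}
F+G=\ell u+\bar\ell v=\frac{u-v}t,\qquad
u=1-mt(F+G),\qquad v=1-(m+1)t(F+G).
\label{eq:ids}
\end{equation}
In particular $F(0)+G(0)=1$.

\begin{lemma}\label{lem:scalar}
For all $x,y\ge0$, the quantity
\begin{align}
\Xi(x,y)={}&\ell(y)\big[1-mxF(x)\big]
+\bar\ell(y)\big[1-(m+1)y\,(F(x)+G(y))\big]\nonumber\\
&-mxR(x)\big[2R(y)-R(x)\big]-F(x)-G(y)
\end{align}
is nonpositive.
\end{lemma}

\begin{proof}
We first show that $G/\ell$ is nonincreasing and that $tR(t)$ is nondecreasing.
Put $h(t)=t\ell(t)=1-(1-e^{-t})/t$. Then
$h'=\int_0^1\lambda e^{-\lambda t}d\lambda=e^{-t}\bar\ell$, so that
$-G'=(m+1)u^2h'$. Let $\mu_0(t)$ and $\mu_1(t)$ be the means of
$\lambda\in[0,1]$ under the densities proportional to $e^{-\lambda t}$ and
$\lambda e^{-\lambda t}$, respectively. Both decrease with $t$, since their
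derivatives are minus the variances. Hence the two functions
\begin{equation}
\frac{G'}{\ell'}=\frac{(m+1)u^2}{1-\mu_1},\qquad
\frac{th'}h=\frac{\mu_0}{1-\mu_0}
\end{equation}
decrease. The ratio $G(t)/\ell(t)$ is the average of $G'/\ell'$ over
$[t,\infty)$ with weight $|\ell'|$, so it is nonincreasing.

Since $th'/h$ decreases, $h(t)/h(\sigma t)$ is nondecreasing in $t$ for each
$\sigma\ge1$. Also
\begin{equation}
w(t):=t^2u^2hh'=\big[(1-e^{-t})u\big]^2
\Big[\frac1{1-e^{-t}}-\frac1t\Big]\Big[1-\frac t{e^t-1}\Big]
\end{equation}
is a product of three positive increasing factors. Indeed
$(1-e^{-t})u=(1-u)/m$, the middle factor has derivative
$t^{-2}-[2\sinh(t/2)]^{-2}>0$, and $t/(e^t-1)$ decreases. Consequently
\begin{equation}
t^2R(t)^2=t\,h(t)G(t)=(m+1)\int_1^\infty\frac{h(t)}{h(\sigma t)}\,
w(\sigma t)\,\frac{d\sigma}{\sigma^2}
\end{equation}
is nondecreasing.

We now use Eq.~(\ref{eq:ids}) to write
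\begin{align}
\Xi(x,y)={}&\big\{\ell(y)[u(x)-u(y)]-[F(x)-F(y)]\big\}
-(m+1)y\,\bar\ell(y)[F(x)-F(y)]\nonumber\\
&+mx\big[\ell(y)G(x)-2R(x)R(y)+R(x)^2\big].
\end{align}
The term in braces equals $m\int_x^y[\ell(y)-\ell(t)]u(t)v(t)\,dt$, which is
nonpositive for either order of $x$ and $y$. Likewise, for either order,
\begin{align}
&(m+1)\bar\ell(y)[F(x)-F(y)]-m\ell(y)[G(x)-G(y)]\nonumber\\
&\qquad=m(m+1)\int_x^y\big[\bar\ell(y)\ell(t)-\ell(y)\bar\ell(t)\big]
u(t)v(t)\,dt\ge0 .
\end{align}
Therefore
\begin{equation}
\Xi(x,y)/m\le(x-y)\ell(y)G(x)+xR(x)^2+yR(y)^2-2xR(x)R(y).
\end{equation}
As $G/\ell$ is nonincreasing, $(x-y)\ell(y)G(x)\le(x-y)R(x)R(y)$. We arrive at
\begin{equation}
\Xi(x,y)/m\le\big[xR(x)-yR(y)\big]\big[R(x)-R(y)\big]\le0,
\end{equation}
because $tR(t)$ is nondecreasing and $R$ is decreasing.
\end{proof}

The next lemma is the step that uses the Gaussian distribution. We write
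$\hat x=\alpha/m$ and $\hat y=\beta/(m+1)$.

\begin{lemma}\label{lem:ibp}
For any tuple $(K_i)$, the matrices $U=\Ex e^{-XX^\dagger}$ and
$V=\Ex e^{-X^\dagger X}$ satisfy
\begin{equation}
\Tr(1-U)\le\Tr U\Phi(\ell(\hat y))+\Tr V\beta\,\bar\ell(\hat y).
\label{eq:ibp}
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=X\int_0^1e^{-\lambda X^\dagger X}d\lambda$, so that
$\Tr(1-e^{-XX^\dagger})=\Tr X^\dagger Y=\sum_i\bar\xi_i\Tr K_i^\dagger Y$.
Differentiating the power series of $Y$ with $\bar\xi$ held fixed gives
\begin{equation}
\frac{\partial Y}{\partial\xi_i}
=\sum_{j,k\ge0}\frac{(-XX^\dagger)^jK_i(-X^\dagger X)^k}{(j+k+1)!}
=\int_0^1e^{-(1-\lambda)XX^\dagger}K_i\,e^{-\lambda X^\dagger X}d\lambda .
\end{equation}
The matrix $Y$ and its first derivatives grow at most polynomially, so we may
integrate by parts in the form
$\Ex\,\bar\xi_iY=\Ex\,\partial Y/\partial\xi_i$. This yields
\begin{equation}
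\Tr(1-U)=\int_0^1\Ex\,\Lambda_\lambda\big(e^{-XX^\dagger},e^{-X^\dagger X}\big)
\,d\lambda,\qquad
\Lambda_\lambda(P,P')=\sum_i\Tr K_i^\dagger P^{1-\lambda}K_iP'^{\lambda}.
\end{equation}
By Lieb's theorem~\cite{Lieb}, $\Lambda_\lambda$ is jointly concave on pairs of
positive definite matrices. It is also homogeneous of degree one, so it is
bounded above by its derivative at any point, evaluated on $(P,P')$. We choose
the point $(1,e^{-\hat y})$. Since $\hat y$ commutes with $\beta$, the bound
reads
\begin{equation}
\Lambda_\lambda(P,P')\le(1-\lambda)\Tr P\,\Phi(e^{-\lambda\hat y})
+\lambda\Tr P'\beta e^{(1-\lambda)\hat y}.
\end{equation}
Taking the expectation and integrating over $\lambda$ proves the claim.
\end{proof}

Introduce the nonnegative functions
\begin{equation}
\Ein(t)=\int_0^t\frac{1-e^{-r}}r\,dr,\qquad
f(t)=\int_0^tF\Big(\frac rm\Big)dr,\qquad
g(t)=\int_0^tG\Big(\frac r{m+1}\Big)dr.
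\end{equation}
They are smooth on $[0,\infty)$ and, by Eq.~(\ref{eq:ids}), are $O(\ln t)$ at
infinity. The function $\Ein$ is chosen because its gradient under local filters
is given by the matrices $U$ and $V$ of Lemma~\ref{lem:ibp}.

\begin{lemma}\label{lem:matrix}
For any tuple $(K_i)$,
\begin{equation}
\Ex\Tr\Ein(X^\dagger X)\le\Tr f(\alpha)+\Tr g(\beta).
\label{eq:matrix}
\end{equation}
\end{lemma}

\begin{proof}
Fix the dimensions and $\epsilon>0$, and consider
\begin{equation}
\Omega(K)=\Ex\Tr\Ein(X^\dagger X)-\Tr f(\alpha)-\Tr g(\beta)-\epsilon\Tr\alpha .
\end{equation}
Since $\Ein$ is increasing and concave, the first term is at most
$\dim\mathcal H_E\cdot\Ein(\Tr\alpha)$. So the continuous function $\Omega$
tends to $-\infty$ at infinity and attains its maximum. We show that every
maximizer is zero. This gives $\Omega\le0$, and the lemma follows as
$\epsilon\to0$.

At a maximizer, $\Omega$ is stationary under $K_i\to(1+\eta Z)K_i$ and
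$K_i\to K_i(1+\eta Z')$ for all Hermitian $Z,Z'$. We may differentiate under the
expectation because $0\le\Ein'\le1$. Using $t\Ein'(t)=1-e^{-t}$, we obtain
\begin{subequations}\label{eq:stat}
\begin{align}
1-U&=\alpha F(\hat x)+\Phi(G(\hat y))+\epsilon\alpha,\\
1-V&=\sum_iK_i^\dagger F(\hat x)K_i+\beta G(\hat y)+\epsilon\beta .
\end{align}
\end{subequations}

Work in eigenbases of $\hat x$ and $\hat y$, with eigenvalues $x_j$ and $y_k$.
For a function $q$ of two variables put
\begin{equation}
\langle q(x,y)\rangle=\sum_{ijk}|(K_i)_{jk}|^2\,q(x_j,y_k).
\end{equation}
The weights are nonnegative. Their sum at fixed $j$ is $mx_j$, and their sum at
fixed $k$ is $(m+1)y_k$. Substitute Eqs.~(\ref{eq:stat}) into
Eq.~(\ref{eq:ibp}). The terms containing $\epsilon$ on the right are nonpositive
and can be dropped, which leaves
\begin{align}
\epsilon\Tr\alpha+\langle F(x)+G(y)\rangle\le{}&
\big\langle\ell(y)[1-mxF(x)]\big\rangle
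-\Tr\Phi(G(\hat y))\Phi(\ell(\hat y))\nonumber\\
&+\big\langle\bar\ell(y)[1-(m+1)y(F(x)+G(y))]\big\rangle .
\label{eq:sub}
\end{align}

Only one term is not of the form $\langle q\rangle$. For real functions
$q_1,q_2$ we have
\begin{equation}
\Tr\Phi(q_1(\hat y))\Phi(q_2(\hat y))=\sum_{kk'}c_{kk'}\,q_1(y_k)q_2(y_{k'}),
\qquad c_{kk'}=\sum_{ii'}\big|(K_i^\dagger K_{i'})_{kk'}\big|^2 .
\end{equation}
The coefficients are nonnegative and symmetric, and
$G(y)\ell(y')+G(y')\ell(y)\ge2R(y)R(y')$. Together with
$\Tr[\Phi(R(\hat y))-\alpha R(\hat x)]^2\ge0$, this gives
\begin{equation}
\Tr\Phi(G(\hat y))\Phi(\ell(\hat y))\ge\Tr\big[\Phi(R(\hat y))\big]^2
\ge\big\langle mxR(x)[2R(y)-R(x)]\big\rangle .
\end{equation}
Equation~(\ref{eq:sub}) now implies $\epsilon\Tr\alpha\le\langle\Xi(x,y)\rangle$.
The right side is nonpositive by Lemma~\ref{lem:scalar}, so all $K_i$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
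Fix $s>0$, take $m=1/(e^s-1)$, and put $\theta_s=F(0)$. Then $0<\theta_s<1$,
$f'(0)=\theta_s$, $g'(0)=1-\theta_s$ and $\Ein'(0)=1$. For
$q\in\{\Ein,f,g\}$ and $r\ge0$, a change of variable shows that
\begin{equation}
\int_0^\infty\big[q(tr)-q'(0)\,tr\,\mathbf 1_{t<1}\big]\frac{dt}{t^2}
=c_q\,r-q'(0)\,r\ln r,
\label{eq:transform}
\end{equation}
where $c_q$ is the value of the integral at $r=1$. The integral of the absolute
value is $O(r+r|\ln r|)$, which justifies the exchanges with expectations below.

Let $(K_i)$ describe a purification of $\rho^{AB}$, so that
$\Tr\alpha=\Tr\beta=\Ex\Tr X^\dagger X=1$. Apply Lemma~\ref{lem:matrix} to
$(\sqrt t\,K_i)$, subtract $t\mathbf 1_{t<1}$ from both sides, and integrate
against $dt/t^2$. The result is
\begin{equation}
c_{\Ein}-\Ex\Tr X^\dagger X\ln X^\dagger X
\le c_f+c_g+\theta_sS(A)+(1-\theta_s)S(E).
\label{eq:const}
\end{equation}
To evaluate the constants, note that
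\begin{equation}
\frac{\Ex\Ein(t(N+1))}{m+1}=\frac{f(mt)}m+\frac{g((m+1)t)}{m+1}.
\end{equation}
Indeed both sides vanish at $t=0$, and their derivatives $(1-v)/[(m+1)t]$ and
$F+G$ agree by Eq.~(\ref{eq:ids}). Applying Eq.~(\ref{eq:transform}) to this
identity gives
\begin{equation}
c_{\Ein}-\phi(s)-\ln(m+1)=c_f+c_g-\theta_s\ln m-(1-\theta_s)\ln(m+1),
\end{equation}
that is, $c_{\Ein}-c_f-c_g=\phi(s)+\theta_ss$. Combining this with
Eqs.~(\ref{eq:const}) and (\ref{eq:meas}), we find for every state and every
$s>0$ that
\begin{equation}
J(E|B)+\kappa(\rho^B)\ge\phi(s)+\theta_s\,(s-I_c).
\label{eq:linear}
\end{equation}

If $I_c>0$ we choose $s=I_c$, and if $I_c=0$ we let $s\to0$. In both cases
$J(E|B)+\kappa(\rho^B)\ge\phi(I_c)$. If $I_c<0$, exchanging $A$ and $E$ gives
$J(A|B)+\kappa(\rho^B)\ge\phi(-I_c)$. The first relation in Eq.~(\ref{eq:mono})
then yields $J(E|B)+\kappa(\rho^B)\ge\phi(-I_c)-I_c=\phi(I_c)$. The second
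relation in Eq.~(\ref{eq:mono}) turns this into Eq.~(\ref{eq:main}).
\end{proof}

Since $\phi(0)-\kappa(\rho^B)=Q(\rho^B)$, the subentropy bound of
Ref.~\cite{JRW} is a special case of Theorem~\ref{thm:bound}.

\subsection{Saturation by optimal cloners}

Let $D_d(s)$ be the supremum of $D(A|B)$ over all states with
$\dim\mathcal H_B=d$ and $I_c=s$, where $A$ may have any finite dimension.

\begin{theorem}\label{thm:sharp}
For all $d\ge2$ and $|s|\le\ln d$,
\begin{equation}
\ln d-\phi(s)\le D_d(s)<\ln d-\phi(s)+\frac1{2d}.
\label{eq:window}
\end{equation}
The lower bound holds already for the supremum over states with maximally mixed
$\rho^B$. Consequently, Theorem~\ref{thm:bound} becomes false if $\phi$ is
increased at any single point.
\end{theorem}

We use the following states. Let $\mathcal S_n$ be the space of $n$ bosons in
$d$ modes, of dimension $\nu_n=\binom{n+d-1}n$, and let $a_i^\dagger$ be the
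creation operators. For $n\ge0$, define $|\Psi_n\rangle$ by
\begin{equation}
\mathcal H_E=\mathcal S_n,\qquad \mathcal H_A=\mathcal S_{n+1},\qquad
K_i=\frac{a_i^\dagger}{\sqrt{(n+d)\nu_n}} .
\end{equation}
Its marginal $\rho_n^{AB}$ is the Choi state of the optimal universal
$1\to n+1$ cloner~\cite{Werner}. The entropies below are the usual ones for
cloning channels; see Ref.~\cite{Bradler} for qubits. We write $E_R$ for the
relative entropy of entanglement.

\begin{lemma}\label{lem:cloner}
The state $|\Psi_n\rangle$ has maximally mixed $\rho^B$, and
\begin{equation}
I_c=s_n:=\ln\frac{n+d}{n+1},\qquad E_R(\rho_n^{AB})\le s_n .
\end{equation}
All rank-one POVMs on $B$ attain the same value $J_n=J(E|B)$. Moreover $J_0=0$,
and $J_n\le\phi(\ln(1+d/n))$ for $n\ge1$.
\end{lemma}

\begin{proof}
We have $\sum_ia_ia_i^\dagger=n+d$ on $\mathcal S_n$ and
$\sum_ia_i^\dagger a_i=n+1$ on $\mathcal S_{n+1}$. By symmetry,
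$\Tr K_i^\dagger K_j=\delta_{ij}/d$. So all three one-party marginals are
maximally mixed, and $I_c=\ln(\nu_{n+1}/\nu_n)=s_n$.

A rank-one outcome on $B$ leaves $E$ in a state proportional to
$aa^\dagger=1+a^\dagger a$ for some normalized mode $a$. Its spectrum does not
depend on the mode. Hence every rank-one POVM gives
\begin{equation}
J_n=\Ex\,q(M),\qquad q(k)=\frac{k+1}{m+1}\ln\frac{k+1}{m+1},\qquad m=\frac nd,
\end{equation}
where $M$ is the occupation number of one mode in the maximally mixed state on
$\mathcal S_n$. In particular $J_0=0$. The variable $M$ has mean $m$, and
\begin{equation}
\Pr(M=k)=\frac1{\nu_n}\binom{n-k+d-2}{d-2},\qquad0\le k\le n,
\end{equation}
is log-concave in $k$.

For $n\ge1$, let $N$ be geometric with the same mean. By log-concavity, the
integers where $\Pr(M=k)>\Pr(N=k)$ form an interval $[k_1,k_2]$. Let $L$ be the
affine function that agrees with the convex function $q$ at $k_1$ and $k_2+1$.
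Then $q-L\le0$ on that interval and $q-L\ge0$ at all other integers $k\ge0$.
Since the means agree,
\begin{equation}
\Ex q(N)-\Ex q(M)=\sum_k\big[\Pr(N=k)-\Pr(M=k)\big]\big[q(k)-L(k)\big]\ge0 .
\end{equation}
This is the bound on $J_n$.

Finally, $\rho_n^{AB}=\Pi/\nu_n$, where $\Pi$ projects onto the range of the
isometry $W=(n+d)^{-1/2}\sum_ia_i^\dagger\otimes|i\rangle$ from $\mathcal S_n$
to $\mathcal S_{n+1}\otimes\overline{\mathbb C^d}$. Under the unitary group the
latter space splits into two inequivalent irreducible representations, one of
which is this range. Let $\sigma$ be the Haar average of the product states
$|z\rangle^{\otimes(n+1)}\otimes|\bar z\rangle$ over unit vectors $z$. It is
separable and invariant. The map $W^\dagger$ sends each of these product vectors
to $e^{-s_n/2}|z\rangle^{\otimes n}$, so $\Tr\Pi\sigma=e^{-s_n}$. By Schur's
lemma, $\sigma$ commutes with $\Pi$ and $\Pi\sigma\Pi=e^{-s_n}\rho_n^{AB}$. The
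relative entropy of $\rho_n^{AB}$ with respect to $\sigma$ is therefore $s_n$.
\end{proof}

The lemma also shows that $\phi$ is strictly decreasing. Fix $s,s'>0$, apply
Eq.~(\ref{eq:linear}) to $|\Psi_n\rangle$, and let $n,d\to\infty$ with
$\ln(1+d/n)\to s'$. Then $s_n\to s'$, and $\kappa(\rho^B)\to0$ by
Eq.~(\ref{eq:kappa}). Hence
\begin{equation}
\phi(s')\ge\phi(s)+\theta_s(s-s').
\end{equation}
As $0<\theta_s<1$, on $(0,\infty)$ the function $\phi(s)$ strictly decreases and
$\phi(s)+s$ strictly increases. So $\phi$ strictly decreases on the whole real
line.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound follows from Theorem~\ref{thm:bound} and Eq.~(\ref{eq:kappa}).
For the lower bound, Eq.~(\ref{eq:mono}) shows that we need states with
maximally mixed $\rho^B$, $I_c=s$ and $J(E|B)\le\phi(s)$, at least in a limit.

Given two tuples $K,K'$ and $0\le p\le1$, form the flagged combination
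$\sqrt p\,K_i\oplus\sqrt{1-p}\,K_i'$. Its coherent information is the
corresponding average. If both tuples have maximally mixed $\rho^B$, no outcome
on $B$ changes the distribution of the flag. For each POVM, the information
gained about $E$ is then also the corresponding average.

Suppose $s>0$. The numbers $s_n$ decrease from $\ln d$ to $0$, so
$s_n\le s\le s_{n-1}$ for some $n\ge1$. A flagged combination of
$|\Psi_n\rangle$ and $|\Psi_{n-1}\rangle$ has $I_c=s$. Since
$\ln(1+d/n)>s_{n-1}\ge s$ and $\phi$ decreases, Lemma~\ref{lem:cloner} bounds
both $J_n$ and $J_{n-1}$ by $\phi(s)$. Hence $J(E|B)\le\phi(s)$.

For $s<0$, take the state just constructed for $|s|$ and exchange $A$ with $E$.
By Eq.~(\ref{eq:mono}), the new state has $J(E|B)\le\phi(|s|)+|s|=\phi(s)$.
For $s=0$, combine $|\Psi_n\rangle$ and its exchanged version with equal
weights. Then $I_c=0$ and $J(E|B)=J_n+s_n/2\le\phi(s_n)+s_n/2$, which tends to
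$\phi(0)$ as $n\to\infty$.

All these states have $\kappa(\rho^B)<1/(2d)$. Letting $d\to\infty$ at fixed $s$
proves the last assertion.
\end{proof}

\subsection{Distillable entanglement and monogamy}

Let $\mathcal E$ be any entanglement measure with $I_c\le\mathcal E\le E_R$.
This covers the two-way distillable entanglement, the distillable key and $E_R$
itself~\cite{DW,HHHO}.

\begin{corollary}\label{cor:ent}
Every finite-dimensional state satisfies
$D(A|B)\le S(B)-\phi(\mathcal E)+\kappa(\rho^B)$. For $d\ge2$ and
$0<s\le\ln d$, Eq.~(\ref{eq:window}) remains true when the constraint $I_c=s$ is
replaced by $\mathcal E=s$.
\end{corollary}

\begin{proof}
The upper bounds follow from $I_c\le\mathcal E$ and the monotonicity of $\phi$.
The states used for $s>0$ in Theorem~\ref{thm:sharp} have $E_R\le s$, by
Lemma~\ref{lem:cloner} and the convexity of $E_R$. They also have $I_c=s$, so
$\mathcal E=s$.
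\end{proof}

In particular, $D(A|B)>S(B)-Q(\rho^B)$ certifies distillable entanglement. For
fixed $0<\epsilon<1-\gamma$, the infimum of $\mathcal E$ over states with
$D(A|B)\ge\ln d-\epsilon$ converges as $d\to\infty$. By Eq.~(\ref{eq:tail}), the
limit is
\begin{equation}
\phi^{-1}(\epsilon)=\ln\frac{2\ln2-1}\epsilon+O(\epsilon).
\end{equation}

As an example, take $n=d-2$. The Choi state of the $1\to d-1$ cloner has exactly
one ebit of distillable entanglement, and its discord is within
$\phi(\ln2)\approx0.200$ nats of $\ln d$. No state with one distillable ebit and
the same $d$ has a discord larger by $1/(2d)$. Its Araki-Lieb gap
$S(B)-I_c=\ln(d/2)$ is unbounded. For comparison, Page's entropy deficit for a
large random pure state with dimension ratio $e^s\ge1$ is
$e^{-s}/2$~\cite{Page}. This is $0.25$ at $s=\ln2$, and it also exceeds
$\phi(s)$ at $s=0$ and for large $s$.

The function $\phi$ also describes how two parties can share discord with one
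measured system.

\begin{corollary}\label{cor:mono}
For every finite-dimensional state $\rho^{ABC}$ there is a real $s$ such that
\begin{equation}
D(A|B)\le S(B)+\kappa(\rho^B)-\phi(s),\qquad
D(C|B)\le S(B)+\kappa(\rho^B)-\phi(-s).
\end{equation}
Conversely, for $d\ge2$ and $0<|s|\le\ln d$, some state with $\dim\mathcal H_B=d$
has $D(A|B)\ge\ln d-\phi(s)$ and $D(C|B)\ge\ln d-\phi(-s)$.
\end{corollary}

\begin{proof}
Take $s=S(A)-S(AB)$. Weak monotonicity gives $S(C)-S(BC)\le-s$, so both bounds
follow from Theorem~\ref{thm:bound} and the monotonicity of $\phi$. For the
converse, use the states of Theorem~\ref{thm:sharp} with $C=E$, together with
Eq.~(\ref{eq:mono}).
\end{proof}

The entanglement of formation in Eq.~(\ref{eq:XLWL}) behaves differently. The
maximally mixed states on the highly entangled subspaces of Ref.~\cite{HLW} can
have $E_F(A:B)\ge\ln d-o(1)$ and $I_c\le0$. By Theorem~\ref{thm:bound}, their
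discord stays at least $1-\gamma-1/(2d)$ below $\ln d$. Thus a nearly maximal
discord forces distillable entanglement in large dimension, whereas a nearly
maximal entanglement of formation does not even force positive coherent
information.

\section{Conclusion}
\label{sec:conclusion}

We have extended the equality condition for the entropy bound on quantum discord
to a trade-off covering every value of the coherent information. For a measured
system of dimension $d$ and a partner of unrestricted finite dimension, the
largest discord is $\ln d-\phi(s)$ up to an error below $1/(2d)$. Optimal
cloners achieve it to that accuracy. The same function governs the trade-off
with distillable entanglement and the sharing of discord between two parties.

We have not found the exact value of $D_d(s)$ at fixed $d$. When $s$ is within a
constant of $\ln d$, the error $1/(2d)$ is comparable to $\phi(s)$, so our bound
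does not replace the exact characterization of Ref.~\cite{XLWL} at the endpoint.
It remains open whether each cloner state is an exact maximizer at its own
coherent information $s_n$.

\end{document}
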